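# Equivalence of loop-free programs with exact conditioning is undecidable over Borel priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order programs built from a fair coin, branching, draws from an unspecified prior on $\mathbb R^n$, and Bayesian inversion. Samples may be copied, but there are no loops and no arithmetic. We prove that it is $\Pi^0_2$-hard, with $n$ part of the input, to decide whether two such programs agree for every Borel prior. This holds even for programs that are *admissible* (conditioning respects absolute continuity) and agree on every discrete prior. Hence no effective proof system is sound and complete for this equivalence. In the opposite direction, admissible Boolean programs that agree on finitely supported priors agree on every prior in the projective tensor power of the Banach space of measures on $\mathbb R$. The lower bound comes from a theorem about information. It is $\Pi^0_2$-hard to decide whether a linear identity between conditional mutual informations, true for finite-valued variables, remains true for real-valued variables whenever its terms are finite.

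## I. Introduction

Equations between probabilistic programs are commonly checked on discrete distributions, where conditioning is a division. This practice has a classical justification: Kozen [1, Th. 6.1] showed that programs of his first-order language are determined by their behaviour on point masses. Dahlqvist and Kozen [2] extended that semantics to higher types and conditioning. They interpret `observe` as Bayesian inversion and restrict it to absolutely continuous inputs, so that no result depends on a choice of disintegration. They point out that Kozen's theorem is then lost, since the permitted inputs need not include any point mass.

The substance of that theorem is left open. One can let the prior itself vary, and ask whether programs that agree for every discrete prior agree for every prior. If they do not, one would like to know which laws of discrete conditioning survive, through a decision procedure or at least a complete set of axioms.

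We show that neither exists, already for a language without loops or arithmetic. From a Turing machine we compute two programs that agree on all discrete priors, and that agree on all Borel priors exactly when the machine halts on every input (Th. 8). The programs obey the absolute continuity discipline of [2]. Unlike the programs of [2], they may use a sample more than once.

We also show that discrete reasoning is sound on the tensor product over which [2] is built. For admissible Boolean programs of our language, agreement on finitely supported priors implies agreement on all priors in $\mathcal M\mathbb R\,\widehat\otimes_\pi\cdots\widehat\otimes_\pi\,\mathcal M\mathbb R$, which include all priors with a joint density (Th. 9).

The lower bound passes through information theory (Th. 7). An information identity can fail on continuous variables by the logarithm of a Jacobian. We attach an identity to a finitely presented ring and show that the size of any failure extends to a "log-determinant" on the units of the ring, with polynomially bounded values (Th. 4). We then build a ring in which this quantity doubles each time the machine halts on one more input. If the machine is total, the failure must be zero. Otherwise a one-sided shift produces a failure of one bit.

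*Related works:* Ackerman, Freer and Roy [3] exhibit a computable joint distribution whose conditional is not computable. That concerns evaluating one conditional, whereas we ask which equations hold for all priors. Equational axiomatisations of conditioning are known for Gaussian programs [4] and for Boolean programs [5], in both cases without unspecified priors.

For finite-valued variables, information identities are decided by expansion into joint entropies [6]. Balanced information inequalities transfer to variables with a joint density and finite differential entropies [7]. Conditional independence implication is undecidable [8], [9], as are membership in the closed entropy cone [10] and, as was recently shown, validity of unconditional information inequalities [11]. The implication and inequality problems concern finite-valued variables and are co-recursively enumerable. Our instances are all true for such variables, and our problem is not co-recursively enumerable.

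Several ingredients are borrowed. The encoding of algebraic relations by dependences goes back to von Staudt and is used in [8], [9]. Conditionally independent copies come from [12], and are used in [10] to recover a group from a configuration. Lemma 10 is an entropy form of the count of complete partite hypergraphs in [13]. Lemma 13 adapts Whitehead's lemma on elementary matrices [14]. We also use Higman's embedding theorem [15]. To our knowledge, the determinant and its growth bound are new.

Most proofs are collected in the Appendix.

## II. Background

### A. Measures and Bayesian inversion

All random variables take values in standard Borel spaces. We write $\mathcal MX$ for the Banach space of finite signed measures on $X$ with the total variation norm. A probability measure $J$ on $S\times T$ has a *conditional* $k$, a kernel from $T$ to $S$, which is unique up to null sets of the marginal $J_T$. It therefore acts unambiguously on the band $\{\nu\in\mathcal MT:\nu\ll J_T\}$. This is the domain that [2] gives to a Bayesian inverse.

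A *prior* is a Borel probability measure on $\mathbb R^n$. It is a *tensor prior* if it lies in the projective tensor product $\mathcal M\mathbb R\,\widehat\otimes_\pi\cdots\widehat\otimes_\pi\,\mathcal M\mathbb R$, that is, in the closed span of the product measures. Equivalently, $\mu\ll\lambda^{\otimes n}$ for some probability measure $\lambda$. Indeed, countably many factors have a common dominating measure, and indicators of rectangles span a dense subspace of $L^1(\lambda^{\otimes n})$. Discrete priors and priors with a Lebesgue density are tensor priors.

### B. Information

*1) Mutual information:* Let $B'$ be a copy of $B$ that is conditionally independent of $A$ given $C$. Then $I(A;B\mid C)\in[0,\infty]$ is the relative entropy of the law of $(A,B,C)$ with respect to that of $(A,B',C)$. We put $H(A\mid C)=I(A;A\mid C)$. This is the mean Shannon entropy of the conditional law, and is not a differential entropy. Juxtaposition denotes tupling.

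Mutual information is symmetric, vanishes exactly under conditional independence, and satisfies the chain rule $I(A;BD\mid C)=I(A;B\mid C)+I(A;D\mid BC)$ in $[0,\infty]$; see [16]. Consequently
$$H(A\mid C)=I(A;B\mid C)+H(A\mid BC),\qquad H(AB\mid C)=H(A\mid C)+H(B\mid AC).$$
We will often use the *exchange inequality*
$$I(A';Z)\le I(A;Z)+H(A'\mid AC)+I(A';C)+H(C\mid Z).\tag{1}$$
It follows by combining three bounds:

- $I(A';Z)\le I(A';C)+I(A';Z\mid C)$;
- $I(A';Z\mid C)\le I(A;Z\mid C)+H(A'\mid AC)$;
- $I(A;Z\mid C)\le I(A;ZC)\le I(A;Z)+H(C\mid Z)$.

The *total correlation* is $\mathrm{TC}(Z_1;\dots;Z_r)=\sum_j I(Z_j;Z_1\cdots Z_{j-1})$. It is symmetric, and it does not increase when entries are deleted or merged. Thus (1) bounds its growth when one entry is replaced.

*2) Information identities:* An *information term* is a triple $\theta=(A,B,C)$ of possibly overlapping subsets of $[n]=\{1,\dots,n\}$. For $V\sim\mu$ its value is $I_\theta=I(V_A;V_B\mid V_C)$. Its *expansion* is the formal sum
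$$[A\cup C]+[B\cup C]-[A\cup B\cup C]-[C],\qquad [\emptyset]=0.$$
An *identity* is a pair of finite lists $L_1,L_2$ of terms whose expansions have the same sum. Then $\sum_{L_1}I_\theta=\sum_{L_2}I_\theta$ for every finitely supported prior. The identity is *valid* if this equation holds for every prior at which all its terms are finite.

*3) Perspectivity:* We call $X$ and $X'$ *perspective via $P$* if all four terms of
$$\delta_P(X,X')=H(X'\mid XP)+I(X';P)-H(X\mid X'P)-I(X;P)$$
are finite. The formal expansion of $\delta_P(X,X')$ is $H(X')-H(X)$, which does not mention $P$. Part of this fact survives in general.

**Proposition 1.** *(a) If $X,X',X''$ are pairwise perspective via $P$, then $\delta_P(X,X')+\delta_P(X',X'')=\delta_P(X,X'')$.*

*(b) If $X,X'$ are perspective both via $P$ and via $PQ$, then $\delta_P(X,X')=\delta_{PQ}(X,X')$.*

**Example 2.** Let $X_1,X_2$ be independent standard Gaussians, and let $Y_c=X_2-cX_1$ with $c\neq0$. Both conditional entropies vanish, $I(X_1;Y_c)=\frac12\log(1+c^2)$, and $I(X_2;Y_c)=\frac12\log(1+c^{-2})$. So $\delta_{Y_c}(X_1,X_2)=-\log|c|$. The four-variable identity $\delta_{Y_1}=\delta_{Y_2}$, written with positive terms on each side, is therefore not valid. It misses the familiar Jacobian factor.

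### C. Rings and rewriting

Let $R$ be a unital ring presented by a finite set $G$ of generators and finitely many equations between noncommutative polynomials over $\mathbb Z$. *Module terms* are built from variables using binary $+$, unary $-$, and a unary operation for each $g\in G$. The *axioms* are:

- associativity and commutativity of $+$, and $x+(y+(-y))=x$;
- $g(x+y)=g(x)+g(y)$ for each $g\in G$;
- $\rho(x)=\rho'(x)$ for each relation $\rho=\rho'$, with $0$ written as $x+(-x)$.

Their nonempty models are the left $R$-modules. A *chain* is a sequence of terms, each obtained from the previous one by replacing an instance of one side of an axiom by the other side. By Birkhoff's completeness theorem [17], two terms have the same value in the free $R$-module exactly when a chain joins them.

A unit $\rho\in R^\times$ has *complexity at most $N$* if there are one-variable terms $U,V$ representing $\rho,\rho^{-1}$ such that the equations
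$$V(U(x))=x,\qquad w+U\big(x+(-V(w))\big)=U(x),\quad\text{where } w=x'+U(x),\tag{2}$$
have chains in the variables $x,x'$ with at most $N$ symbols in total.

## III. A loop-free language with conditioning

### A. Syntax

Types are finite products of $\mathtt{real}$ and $\mathtt{bool}$. Expressions are given by
$$\begin{aligned}e::={}&x\mid\mathtt{true}\mid\mathtt{false}\mid(e,\dots,e)\mid\pi_i\,e\mid\mathtt{let}\ x=e\ \mathtt{in}\ e\\ &\mid\mathtt{if}\ e\ \mathtt{then}\ e\ \mathtt{else}\ e\mid\mathtt{flip}\mid\mathtt{prior}\mid\mathtt{observe}(d)(e).\end{aligned}$$
Here $\mathtt{flip}:\mathtt{bool}$ and $\mathtt{prior}:\mathtt{real}^n$. In the last clause $d$ is a closed expression of type $\mathtt S\times\mathtt T$, the argument $e$ has type $\mathtt T$, and the result has type $\mathtt S$. The other typing rules are the usual ones, and variables may be reused. There are no operations on reals, not even comparisons. A *program* is a closed expression.

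### B. Semantics

Given a prior $\mu$, expressions denote probability kernels in the standard way. Each evaluation of $\mathtt{flip}$ tosses a fresh fair coin, and each evaluation of $\mathtt{prior}$ draws a fresh sample from $\mu$. The expression $\mathtt{observe}(d)(e)$ evaluates $e$ to a value $y$ and samples from $k(y)$, where $k$ is a conditional of $[\![d]\!]_\mu$.

A run meets each outermost model $d$ at most once, so the corresponding argument has a subprobability law. A program is *admissible* if each such $d$ is admissible and, for every $\mu$, the law of its argument is absolutely continuous with respect to the $\mathtt T$-marginal of $[\![d]\!]_\mu$. This is the semantic content of the Bayesian types of [2]. By induction along the order of evaluation, the denotation of an admissible program does not depend on the conditionals chosen. Two admissible programs *agree on $\mu$* if their denotations at $\mu$ are equal.

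### C. From identities to programs

Fix an identity $(L_1,L_2)$. By appending all its terms to both lists, we may assume that every term occurs on both sides. This does not affect validity. For $\theta=(A,B,C)$ define the following abbreviations.

```
copy_θ(c) = observe(let v = prior in (v_B, v_C))(c)

mix_θ     = let v = prior in
            if flip then (true,  (v_A, v_B, v_C))
                    else (false, (v_A, copy_θ(v_C), v_C))

test_θ(v) = observe(mix_θ)((v_A, v_B, v_C))
```

Thus $\mathtt{test}_\theta$ samples a posterior guess as to whether its argument is a genuine draw from the prior. Let $b_1(v)$ run one test for each entry of $L_1$ and of $L_2$. It returns $\mathtt{true}$ when all tests of $L_1$ return $\mathtt{true}$ and all tests of $L_2$ return $\mathtt{false}$. Define $b_2(v)$ with the lists exchanged. Writing `and` for the conjunction defined by `if`, put

```
e₁ = let v = prior in
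     if flip then b₁(v) and b₁(v) else b₂(v) and b₂(v)

e₂ = let v = prior in b₁(v) and b₂(v)
```

**Proposition 3.** *The programs $e_1,e_2$ are admissible and agree on every finitely supported prior. They agree on every prior if and only if the identity is valid.*

## IV. A determinant built from information

### A. The identity of a presentation

Fix a finite presentation of $R$ and a generator $u\in G$ that is a unit of $R$. A *statement* on a set is a formal equation $z=f(z_1,\dots,z_r)$ between distinct elements of that set, where $f\in G\cup\{\mathrm{id},-,+\}$ has arity $r$. We write $z\equiv z'$ for $z=\mathrm{id}(z')$ and call it a *link*. The *rules* are as follows, with different letters denoting different elements.

- **R1.** From $z\equiv z'$ infer $z'\equiv z$.
- **R2.** From $\varphi$ and $z'\equiv z$ infer $\varphi[z'/z]$, when $z$ occurs in $\varphi$ and $z'$ does not.
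- **R3.** From $z=f(\bar z)$ and $z'=f(\bar z)$ infer $z'\equiv z$.
- **R4.** For an axiom $s=t$, take an element $z_x$ for each variable $x$ and an element $z_o$ for each occurrence $o$ of a subterm in $s$ or $t$. The premises are $z_o\equiv z_x$ when $o$ is an occurrence of $x$, and $z_o=f(z_{o_1},\dots,z_{o_r})$ when $o=f(o_1,\dots,o_r)$. The conclusion is $z_s\equiv z_t$.

Let $m\ge4$ be the largest number of elements in a rule. A *configuration* is a family of jointly distributed variables $X_i$, for $i\in[m]$, and $Y_\varphi$, for the statements $\varphi$ on $[m]$. The reader should think of the $X_i$ as generic elements of a module and of $Y_{z=f(\bar z)}$ as $X_z-f(X_{\bar z})$, although no algebraic structure is assumed. Put
$$\gamma_f=\delta_{Y_{2=f(1)}}(X_1,X_2),\qquad \Delta=\gamma_u-\gamma_{\mathrm{id}}.$$
A configuration is *bounded* if the following terms are finite, where $\varphi$ ranges over the statements $z=f(z_1,\dots,z_r)$ on $[m]$.

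- **C1.** The terms of $\mathrm{TC}(X_1;\dots;X_m)$.
- **C2.** $H(Y_\varphi\mid X_zX_{\bar z})$, $H(X_z\mid Y_\varphi X_{\bar z})$ and $I(Y_\varphi;X_{\bar z})$.
- **C3.** $I(X_z;Y_\varphi)$ when $f=\mathrm{id}$, and $I(X_z;Y_\varphi X_{z_2})$ when $f$ is $+$.
- **C4.** $H(Y_\psi\mid Y_{\varphi_1}\cdots Y_{\varphi_l})$ for each instance on $[m]$ of a rule with premises $\varphi_1,\dots,\varphi_l$ and conclusion $\psi$.
- **C5.** The eight terms of $\Delta$.

Write the equation $\Delta=0$ with four positive terms on each side, and append all of C1–C5 to both sides. The result is an identity $\mathcal I(R,u)$, computable from the presentation. Every standard Borel space embeds measurably in $\mathbb R$. Hence $\mathcal I(R,u)$ is valid exactly when $\Delta=0$ in every bounded configuration.

### B. The determinant

**Theorem 4.** *For every bounded configuration there is a constant $C$ with the following property. For each $N\ge1$ there is a group homomorphism $D:R^\times\to(\mathbb R,+)$ such that $D(u)=\Delta$ and*
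$$|D(\rho)|\le CN^{m+3}$$
*for all units $\rho$ of complexity at most $N$.*

In Example 2 this role is played by $-\log|c|$. The next result obtains a nonzero value from an index instead.

**Proposition 5.** *Suppose the generators act by continuous endomorphisms on a compact metrisable abelian group, and the two sides of each relation differ by an endomorphism with finite image. If $u$ acts surjectively with a kernel of order $2$, then $\mathcal I(R,u)$ is not valid.*

### C. A ring for each machine

A Turing machine is *total* if it halts on every input.

**Theorem 6.** *From a Turing machine one can compute a finite presentation of a ring $R$, with a generator $u$ that is a unit, such that the following hold.*

*(a) If the machine is total, there are units $u=u_0,u_1,u_2,\dots$ such that $u_k$ has complexity polynomial in $k$, and $u_{k+1}$ is a product of two conjugates of $u_k$.*

*(b) If the machine is not total, the generators have an action as in Prop. 5.*

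## V. Equivalence of programs

### A. Arbitrary priors

**Theorem 7.** *From a Turing machine one can compute an information identity that is valid if and only if the machine is total. Validity of information identities, with the number of variables part of the input, is therefore $\Pi^0_2$-hard.*

*Proof.* Take $\mathcal I(R,u)$ for the presentation of Th. 6. If the machine is not total, apply Prop. 5. If it is total, fix a bounded configuration and apply Th. 4 with $N$ the complexity bound for $u_k$. The resulting homomorphism satisfies $D(u_k)=2^kD(u)=2^k\Delta$. So $2^k|\Delta|$ is bounded by a polynomial in $k$, which forces $\Delta=0$. Finally, totality is $\Pi^0_2$-complete [18]. ∎

**Theorem 8.** *From a Turing machine one can compute $n$ and two admissible programs of type $\mathtt{bool}$ such that:*

*(i) they agree on every tensor prior, and in particular on every discrete prior;*

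*(ii) they agree on every prior on $\mathbb R^n$ if and only if the machine is total.*

*Hence agreement on all priors is $\Pi^0_2$-hard. No proof system with a recursively enumerable set of theorems is sound and complete for it, even if the enumeration may use an oracle for the halting problem.*

*Proof.* Apply Prop. 3 to the identity of Th. 7, and use Th. 9 below for (i). A $\Pi^0_2$-complete set is not recursively enumerable relative to the halting problem. ∎

The lower bound passes to every language that contains ours with the same semantics on these programs, for instance to extensions with higher types.

### B. Priors in the tensor product

**Theorem 9.** *If two admissible programs of type $\mathtt{bool}$ agree on every finitely supported prior, then they agree on every tensor prior. Moreover, there is a procedure which, given two such admissible programs, halts exactly when they disagree on some tensor prior.*

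Equivalence over the tensor product is thus strictly easier than equivalence over all priors. We do not know whether the former is decidable, nor the exact complexity of the latter.

### C. Comparison with Kozen's theorem

Repeated use of the prior is not by itself an obstacle to discrete reasoning. Suppose a loop-free Boolean program without $\mathtt{observe}$ draws at most $r$ times from $\mu$. Whatever Borel operations it uses, it returns $\mathtt{true}$ with probability $\int F\,d\mu^{\otimes r}$ for some symmetric $F$. Polarisation recovers $F$ from the priors with at most $r$ atoms. The failure in Th. 8 is therefore due to conditioning.

Th. 9 does depend on the absence of arithmetic. With subtraction, the four variables of Example 2 can be produced from a prior on $\mathbb R^2$. Prop. 3 and its proof then give two programs that agree on every finitely supported prior but disagree on the standard Gaussian.

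## References

[1] D. Kozen, "Semantics of probabilistic programs," *J. Comput. Syst. Sci.* 22, 1981.

[2] F. Dahlqvist and D. Kozen, "Semantics of higher-order probabilistic programs with conditioning," arXiv preprint, 2019; *Proc. ACM Program. Lang.* 4 (POPL), 2020.

[3] N. Ackerman, C. Freer and D. Roy, "On the computability of conditional probability," *J. ACM* 66, 2019.

[4] D. Stein and S. Staton, "Compositional semantics for probabilistic programs with exact conditioning," *LICS*, 2021.

[5] R. Piedeleu, M. Torres-Ruiz, A. Silva and F. Zanasi, "A complete axiomatisation of equivalence for discrete probabilistic programming," *ESOP*, 2025.

[6] R. W. Yeung, "A framework for linear information inequalities," *IEEE Trans. Inf. Theory* 43, 1997.

[7] T. H. Chan, "Balanced information inequalities," *IEEE Trans. Inf. Theory* 49, 2003.

[8] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," arXiv:2205.11461.

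[9] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465.

[10] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302.

[11] "Undecidability of bag query containment and unconditional linear information inequalities," arXiv:2612.24918.

[12] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory* 44, 1998.

[13] P. Erdős, "On extremal problems of graphs and generalized graphs," *Israel J. Math.* 2, 1964.

[14] J. Milnor, *Introduction to Algebraic K-Theory*. Princeton University Press, 1971.

[15] G. Higman, "Subgroups of finitely presented groups," *Proc. Roy. Soc. A* 262, 1961.

[16] R. M. Gray, *Entropy and Information Theory*, 2nd ed. Springer, 2011.

[17] G. Birkhoff, "On the structure of abstract algebras," *Proc. Cambridge Philos. Soc.* 31, 1935.

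[18] R. I. Soare, *Recursively Enumerable Sets and Degrees*. Springer, 1987.

[19] G. Higman, B. H. Neumann and H. Neumann, "Embedding theorems for groups," *J. London Math. Soc.* 24, 1949.

## Appendix

### A. Proofs for §§II–III

**Proof of Proposition 1.** (a) For $Z\in\{X,X',X''\}$ put $h(Z)=I(Z;P)-H(XX'X''\mid ZP)$, which is finite. By the chain rule, $\delta_P(Z,Z')=h(Z')-h(Z)$.

(b) By the chain rule, $\delta_{PQ}(X,X')-\delta_P(X,X')$ equals
$$\big[I(X';Q\mid P)+I(X;Q\mid X'P)\big]-\big[I(X;Q\mid P)+I(X';Q\mid XP)\big].$$
The four terms are finite by hypothesis, and both brackets equal $I(XX';Q\mid P)$. ∎

**Proof of Proposition 3.** Let $V\sim\mu$. Let $P_\theta$ be the law of $(V_A,V_B,V_C)$, and let $Q_\theta$ be the law obtained by resampling $V_B$ given $V_C$. The argument of $\mathtt{copy}_\theta$ has a law bounded by that of $V_C$. The argument of $\mathtt{test}_\theta$ has a law bounded by $P_\theta$, and the relevant marginal of $\mathtt{mix}_\theta$ is $\frac12(P_\theta+Q_\theta)$. So the programs are admissible.

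Given $V$, the test returns $\mathtt{true}$ with probability
$$a_\theta=\frac{dP_\theta}{d(P_\theta+Q_\theta)}(V_A,V_B,V_C),$$
which lies in $(0,1]$ almost surely. Put $i_\theta=\log\frac{a_\theta}{1-a_\theta}\in(-\infty,\infty]$. Then $e^{-i_\theta}$ is the density, with respect to $P_\theta$, of the absolutely continuous part of $Q_\theta$. In particular $i_\theta$ has integrable negative part, and $I_\theta=\mathbb E\,i_\theta$.

Let $S_j=\sum_{\theta\in L_j}i_\theta$, and let $a>0$ be the product of the $a_\theta$ over both lists. Given $V$, the expressions $b_1$ and $b_2$ return $\mathtt{true}$ with probabilities $\beta_1=ae^{-S_2}$ and $\beta_2=ae^{-S_1}$. Hence
$$[\![e_1]\!]_\mu(\mathtt{true})-[\![e_2]\!]_\mu(\mathtt{true})=\tfrac12\,\mathbb E(\beta_1-\beta_2)^2.$$
So the programs agree on $\mu$ if and only if $S_1=S_2$ almost surely.

For finitely supported $\mu$, with marginal mass functions $\mu_S$, we have
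$$i_\theta=\log\frac{\mu_{A\cup B\cup C}\,\mu_C}{\mu_{A\cup C}\,\mu_{B\cup C}}.$$
The expansions of the two lists agree, so $S_1=S_2$.

If $S_1=S_2$ almost surely for every prior, taking expectations shows that the identity is valid.

Conversely, suppose $S_1\ne S_2$ with positive probability under some $\mu$. Every term occurs on both sides, so all $i_\theta$ are finite where $S_1\neq S_2$. Choose a set $E$ with $\mu(E)>0$ on which all $i_\theta$ are bounded and $S_1-S_2$ is nonzero with constant sign. Let $\nu=\mu(\cdot\mid E)$. For $S\subseteq[n]$ let $f_S$ be the density of the $S$-marginal of $\nu$ with respect to that of $\mu$, so that $f_\emptyset=1$.

Passing from $\mu$ to $\nu$ multiplies $P_\theta$ by $f_{A\cup B\cup C}$ and $Q_\theta$ by $f_{A\cup C}f_{B\cup C}/f_C$, with $0/0=0$. Thus, $\nu$-almost surely,
$$i^\nu_\theta=i_\theta+\log f_{A\cup B\cup C}+\log f_C-\log f_{A\cup C}-\log f_{B\cup C}.$$
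Since $0\le f_S\le1/\mu(E)$, the function $f_S\log f_S$ is bounded, so $\log f_S$ is $\nu$-integrable. All terms of the identity are therefore finite at $\nu$. The corrections cancel between the two lists, so the two sides differ by $\int(S_1-S_2)\,d\nu\neq0$. The identity is not valid. ∎

### B. Proof of Theorem 4

Fix a bounded configuration and $N\ge 1$. Let $\kappa$ be the sum of the terms C1–C5. Constants in $O(\cdot)$ depend only on $\kappa$ and the presentation.

*1) Arrays:* A *site* is a pair $(v,i)\in\mathbb N\times[m]$, with *node* $v$ and *colour* $i$. From now on, every statement and every rule instance on sites is required to use sites of pairwise different colours.

Consider a set of sites containing every colour. An *array* on it is a family of variables $X_s,Y_\varphi$, indexed by these sites and the statements on them, such that every choice of one site of each colour carries the law of the configuration. The bounds C2–C5 thus hold throughout an array.

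**Lemma 10.** *There is an array on all sites in which any finitely many $X_s$ have finite total correlation, and in which the $X_s$ with $s\in[N]\times[m]$ have total correlation $O(N^{m+3})$.*

*Proof.* A finite array can be enlarged by *cloning* a site $s$ of colour $i$. Let $Z$ consist of all variables that involve no site of colour $i$. Let $B$ consist of $X_s$ and all $Y_\varphi$ that involve $s$. Give a new site $s'$ of colour $i$ a copy of $B$ over $Z$, conditionally independent of all old variables given $Z$. The result is an array.

The total correlation of the $X$-variables grows by at most $I(X_{s'};Z)=I(X_s;Z)$. Let $Z_X$ be the $X$-part of $Z$, and let $q$ be the number of $Y$-variables in $Z$. By C2,
$$I(X_s;Z)\le I(X_s;Z_X)+\kappa q.\tag{3}$$
So cloning keeps the total correlation finite.

Start from the configuration on $\{1\}\times[m]$. For $i=1,\dots,m$ in turn, clone the site $(1,i)$ exactly $N-1$ times. During one stage $Z$ does not change, and $q=O(N^3)$. If $T_i$ is the total correlation after stage $i$, then $T_0\le\kappa$, and (3) gives $T_i\le NT_{i-1}+O(N^4)$. Hence $T_m=O(N^{m+3})$. Add the remaining sites one at a time and apply the Kolmogorov extension theorem. ∎

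Fix this array, and write $X_v$ for $X_{(v,1)}$.

*2) Circuits:* A *circuit* $K$ is a nonempty finite list of distinct nodes. Each node is an *input* or has a *gate* $v=f(v_1,\dots,v_r)$, where the $v_j$ are earlier in the list and need not be distinct. A node unfolds to a module term in the inputs, omitting $\mathrm{id}$ gates. It thus has a *value* in the free $R$-module on the inputs.

The *basic statements* of $K$ are
$$(v,i)\equiv(v,1)\quad(v\in K,\ i\ne1),\qquad (v,1)=f\big((v_1,2),\dots,(v_r,r+1)\big)\quad\text{for each gate}.$$
Let $P_K$ be the tuple of their $Y$-variables. A statement is *derivable in $K$* if it follows from the basic statements by rule instances on the sites of $K$.

By R1 and R2, all links $(v,i)\equiv(v,j)$ are derivable. So by R2, any site of a derivable statement can be moved to an unused colour. Since $m\ge4$ and a statement has at most three sites, such moves connect all its colourings. We may therefore speak of derivable statements between *nodes*, with repetitions allowed. The rules apply to arbitrary nodes, because different colours can always be chosen for their elements. In particular, R1–R3 make derivability of $v\equiv w$ an equivalence relation that is compatible with gates.

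**Lemma 11.** *(a) If $\varphi$ is derivable in $K$, then $H(Y_\varphi\mid P_K)=O(|K|^3)$.*

*(b) Suppose $K$ has a node for each subterm of each term of a chain, with the evident gates. Then the link between the two ends of the chain is derivable.*

*(c) If two nodes have the same value, their link becomes derivable after adding gates on fresh nodes.*

*Proof.* (a) There are $O(|K|^3)$ statements on the sites of $K$. List the derivable ones in order of derivation, without repetition. Apply C4 and the chain rule.

(b) In each step of the chain, R4 links the two sides of the axiom instance. Compatibility with gates then links the two whole terms.

(c) By induction along the circuit, nodes with the same unfolding are linked. Join the two unfoldings by a chain, replacing any extra variables by an input. Add nodes for all its subterms and use (b). ∎

**Lemma 12.** *Let $x_1,\dots,x_r$ be the inputs of $K$, and let $T_K$ be the total correlation of the $X_s$ over all sites of $K$. Then*
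$$\mathrm{TC}(X_{x_1};\dots;X_{x_r};P_K)\le T_K+O(|K|).$$
*If a node $w$ is computed by gates from a node $v$ alone, then $H(X_{(w,i)}\mid X_vP_K)=O(|K|)$ for each $i$.*

*Proof.* Order the sites by the position of their node in $K$, and then by colour. Every site $s$ other than the $(x_j,1)$ is the left side of exactly one basic statement $\varphi_s$, whose right side uses only earlier sites.

Go through these sites from last to first, replacing $X_s$ by $Y_{\varphi_s}$ in the total correlation. Apply (1) with $Z$ the other entries and $C$ the $X$-variables on the right side of $\varphi_s$. These are still part of $Z$, so by C2 each replacement costs at most $\kappa$. Merging the $Y$-entries proves the first claim.

For the second claim, go through the sites between $v$ and $w$ in increasing order, using $H(X_z\mid Y_\varphi X_{\bar z})\le\kappa$ at each. ∎

*3) Invertible nodes:* In a circuit with a single input $x$, call a node *invertible* if its value is $\rho x$ with $\rho\in R^\times$.

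**Lemma 13.** *If $v,w$ are invertible nodes of a single-input circuit $K$, then $X_v,X_w$ are perspective via $P_K$. If $\rho$ has complexity at most $N$, there is such a circuit with a node $y$ of value $\rho x$ for which $|\delta_{P_K}(X_x,X_y)|=O(N^{m+3})$.*

*Proof.* Let $y$ be invertible with unfolding $U(x)$, and let $V$ be a term for the inverse. Extend $K$ to a circuit $K'$ with a second input $x'$ and nodes
$$w_0=V(y),\quad w_1=x'+y,\quad w_2=x+(-V(w_1)),\quad w_3=w_1+U(w_2).$$
Then $w_0$ has the value of $x$, and $w_3$ has the value of $y$. By Lemma 11(c) we may assume that $w_0\equiv x$ and $w_3\equiv y$ are derivable in $K'$. Put $P=P_K$, $P'=P_{K'}$ and $\beta=T_{K'}+|K'|^3$.

Consider a total correlation with three entries, one of which is $P'$. Each of the following moves increases it by $O(\beta)$.

- Replace an entry $X_s$ by $X_{s'}$, where $s'\equiv s$ is derivable. This follows from (1) with $C=Y_{s'\equiv s}$, using C2, C3 and Lemma 11(a).
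- Replace an entry $X_v$ by $X_w$, where $w=v+t$ is a gate and $t$ is computed from the node of the remaining entry. First move from $X_{(v,1)}$ to $X_{(v,2)}$. Then use (1) with $C=(Y_\varphi,X_{(t,3)})$, where $\varphi$ is the basic statement of the gate. The three costs are bounded by C2, C3 and Lemma 12.

By Lemma 12, $\mathrm{TC}(X_x;X_{x'};P')=O(\beta)$. Three moves of the second kind change the pair of nodes as follows:
$$(x,x')\to(x,w_1)\to(w_2,w_1)\to(w_2,w_3).$$
Two moves of the first kind lead from $(w_3,1)$ through $(y,2)$ to $(y,1)$. Hence $I(X_x;P')$ and $I(X_y;P')$ are $O(\beta)$, and so are $I(X_x;P)$ and $I(X_y;P)$.

Lemma 12 gives $H(X_y\mid X_xP)=O(\beta)$. Together with the link $w_0\equiv x$, it also gives $H(X_x\mid X_yP')=O(\beta)$. Finally,
$$\begin{aligned}H(X_x\mid X_yP)&\le H(X_x\mid X_yP')+I(X_xX_y;P'\mid P)\\&\le H(X_x\mid X_yP')+I(X_x;P')+H(X_y\mid X_xP)=O(\beta).\end{aligned}$$
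So all four terms of $\delta_P(X_x,X_y)$ are $O(\beta)$, and in particular finite. For two invertible nodes, use $H(X_w\mid X_vP)\le H(X_x\mid X_vP)+H(X_w\mid X_xP)$.

If $\rho$ has complexity at most $N$, let the nodes of $K'$ be the subterms of the chains for (2), numbered within $[N]$. Let $K$ consist of the subterms of $U(x)$. Lemma 11(b) supplies both links, and Lemma 10 gives $\beta=O(N^{m+3})$. ∎

**Lemma 14.** *Let $v,w$ be invertible nodes of a single-input circuit $K$. If $w=f(v)$ is derivable, with $f\in\{\mathrm{id},u\}$, then $\delta_{P_K}(X_v,X_w)=\gamma_f-\gamma_{\mathrm{id}}$.*

*Proof.* Let $\varphi$ be the statement $(w,2)=f((v,1))$, and let $\psi$ be the basic link $(w,2)\equiv(w,1)$. Put $Q=(P_K,Y_\varphi)$ and $X^*=X_{(w,2)}$.

Since $H(Y_\varphi\mid P_K)<\infty$, Lemma 13 shows that $X_v,X_w$ are perspective via $Q$. By (1) with $C=Y_\psi$, we also have $I(X^*;Q)<\infty$. By C5, the variables $X_v,X_w,X^*$ are then pairwise perspective via $Q$. Prop. 1 gives
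$$\begin{aligned}\delta_{P_K}(X_v,X_w)&=\delta_Q(X_v,X^*)-\delta_Q(X_w,X^*)\\&=\delta_{Y_\varphi}(X_v,X^*)-\delta_{Y_\psi}(X_w,X^*).\end{aligned}$$
By the definition of an array, this is $\gamma_f-\gamma_{\mathrm{id}}$. ∎

*4) The homomorphism:* For $\rho\in R^\times$, choose a circuit $K$ with a single input $x$ and a node $y$ of value $\rho x$. Define
$$D(\rho)=\delta_{P_K}(X_x,X_y).$$

To see that the choice does not matter, take two choices $(K_j,x_j,y_j)$, $j=1,2$. By comparing both with a third, we may assume that their nodes are disjoint. Join them by the gate $x_2=\mathrm{id}(x_1)$, and extend the result to a circuit $K$ in which $y_2\equiv y_1$ is derivable. The four nodes are invertible in $K$. By Lemma 14,
$$\delta_{P_K}(X_{x_1},X_{x_2})=\delta_{P_K}(X_{y_1},X_{y_2})=0.$$
Prop. 1(a) gives $\delta_{P_K}(X_{x_1},X_{y_1})=\delta_{P_K}(X_{x_2},X_{y_2})$. By Prop. 1(b), these are the values obtained from $K_1$ and $K_2$.

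Next, feed the output of a circuit for $\rho$ into an otherwise disjoint circuit for $\rho'$. Lemma 13 and Prop. 1 give $D(\rho'\rho)=D(\rho)+D(\rho')$. Lemma 14, applied to the single gate $y=u(x)$, gives $D(u)=\Delta$. The growth bound is the second part of Lemma 13. ∎

### C. Proofs of Proposition 5 and Theorem 6

**Proof of Proposition 5.** Let the $X_i$ be independent with Haar distribution, and put $Y_{z=f(\bar z)}=X_z-f(X_{\bar z})$. The terms C1–C3 vanish by translation invariance.

For R1–R3, the variable of the conclusion is an additive function of the variables of the premises. For R4, induction on subterms shows that it differs from such a function by the value of $s-t$ at the $X_{z_x}$. This takes finitely many values by hypothesis. So the terms C4 are finite.

All four terms of $\gamma_{\mathrm{id}}$ vanish. Now let $Y=X_2-uX_1$. Since $u$ is surjective, $uX_1$ has Haar distribution, so $Y$ is independent of each of $X_1$ and $X_2$. Moreover $H(X_2\mid X_1Y)=0$. Given $(X_2,Y)$, the variable $X_1$ is uniform on a coset of $\ker u$. The configuration is therefore bounded, with $\Delta=-\log2$. ∎

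**Proof of Theorem 6.** Let $h\in\{0,1,\dots,\infty\}$ be the least input on which the machine diverges, with $h=\infty$ if it is total. The condition $k<h$ is recursively enumerable, uniformly in the machine.

*Step 1: a recursively presented ring.* Let $\Gamma$ be the ring with generators
$$\Sigma=\{a,b,d,t,\bar t,c,\bar c,s_0,s_1,r_0,r_1\}$$
and the following relations, where $p_k$ denotes the word $a\,d\,t^k\,b\,\bar t^{\,k}$.

- **G1.** The elements $a,b,d$ are commuting idempotents. The element $\bar t$ is inverse to $t$, and $\bar c$ is inverse to $c$. Each of $t,\bar t,b$ commutes with each of $c,\bar c,a$. The element $d$ commutes with $tc$ and with $\bar t\bar c$.
- **G2.** For all $k<h$ and $i,j\in\{0,1\}$,
$$r_is_jp_k=\delta_{ij}p_k,\qquad p_{k+1}=s_0p_kr_0+s_1p_kr_1,\qquad p_kp_{k+1}=p_{k+1}p_k=0.$$

The equation $p_k^2=p_k$ follows from the finite set G1 in $O(k^2)$ steps on words of length $O(k)$, for $k\geq1$. Indeed, $b_k=t^kb\bar t^{\,k}$ is idempotent and commutes with $a$. It also equals $(tc)^kb(\bar t\bar c)^k$, so it commutes with $d$. The case $k=0$ is immediate.

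If $h<\infty$, then $\Gamma$ acts on the $\mathbb F_2$-vector space $M$ with basis the triples $(w,i,j)$, where $w$ is a binary word of length at most $h$ and $i,j\in\mathbb Z/(h+1)$. The action is as follows.

- $t$ increments $i$, and $c$ increments $j$.
- $b$, $a$ and $d$ project onto the basis vectors with $i=0$, with $j=|w|$, and with $i=j$, respectively.
- $s_\epsilon$ sends $(w,i,j)$ to $(w\epsilon,i+1,j+1)$, or to $0$ if $|w|=h$.
- $r_\epsilon$ sends $(w\epsilon,i+1,j+1)$ to $(w,i,j)$, and kills the basis vectors whose word does not end in $\epsilon$.

G1 is immediate. For $k\le h$, the element $p_k$ projects onto the vectors $(w,k,k)$ with $|w|=k$, which gives G2. Note that $p_0M$ has two elements.

*Step 2: a finite presentation.* Let $F=\mathbb Z\langle\Sigma\rangle$. For $i\ne j$, write $e_{ij}(\rho)$ for the $3\times3$ identity matrix with $\rho$ added in position $(i,j)$. Let $\mathcal E$ be the finite set of matrices $e_{ij}(\pm\gamma)$ with $\gamma\in\Sigma\cup\{1\}$. For distinct $i,j,l$ we have
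$$e_{ij}(\rho+\rho')=e_{ij}(\rho)e_{ij}(\rho'),\qquad e_{il}(\rho\rho')=[e_{ij}(\rho),e_{jl}(\rho')].$$
So every $e_{ij}(\rho)$ with $\rho\in F$ is a product of members of $\mathcal E$.

Let $\mathcal G\le\mathrm{GL}_3(\Gamma)$ be generated by the images of $\mathcal E$. Its relations are recursively enumerable, uniformly in the machine. Higman's theorem [15] states that a finitely generated group with recursively enumerable relations embeds in a finitely presented group.

To obtain uniformity, take the free product of the groups $\mathcal G$ over all machines. By [19] it embeds, through explicit words, in a two-generator group with recursively enumerable relations. Apply Higman's theorem once to that group. This gives one finitely presented group $\mathcal H$ containing every $\mathcal G$, and computable words $\iota(\varepsilon)$ for the elements $\varepsilon\in\mathcal E$.

Let $R_0$ be generated by the generators of $\mathcal H$, their inverses, the set $\Sigma$, and elements $E_{ij}$ for $1\le i,j\le3$. For a $3\times 3$ matrix $\xi$ over $F$ put $\hat\xi=\sum_{i,j}E_{i1}\xi_{ij}E_{1j}$, and let $E=\sum_iE_{ii}$. The relations of $R_0$ are those of the group $\mathcal H$ together with
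$$E_{ij}E_{kl}=\delta_{jk}E_{il},\qquad E_{11}\gamma=\gamma E_{11}=\gamma\quad(\gamma\in\Sigma),\qquad\iota(\varepsilon)E=\hat\varepsilon\quad(\varepsilon\in\mathcal E).$$
The map $\xi\mapsto\hat\xi$ is multiplicative, and $E\hat\xi=\hat\xi$. By induction,
$$\iota(\varepsilon_1)\cdots\iota(\varepsilon_l)E=\widehat{\varepsilon_1\cdots\varepsilon_l}.$$
If $\rho\in F$ vanishes in $\Gamma$, then $e_{12}(\rho)$ is trivial in $\mathcal G$. Thus $E=E+E_{11}\rho E_{12}$, and multiplying on the right by $E_{21}$ gives $E_{11}\rho E_{11}=0$. Hence G1 and G2 hold in $R_0$, with $E_{11}$ in place of $1$.

Let $R$ be obtained from $R_0$ by adding generators $g,\bar g,u$ and the following relations:

- the relations G1, with $E_{11}$ in place of $1$;
- $g$ and $\bar g$ commute with every element of $\Sigma$;
- $g+\bar g+g\bar g=0$ and $g+\bar g+\bar gg=0$;
- $u=1+gp_0$.

For each $k$, the element $u_k=1+gp_k$ is a unit, with inverse $1+\bar gp_k$. In particular $u=u_0$ is a unit.

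*Step 3: the total case.* Take $U(x)=x+g\,p_k(x)$ and $V(x)=x+\bar g\,p_k(x)$. To rewrite $U(V(z))$ or $V(U(z))$ to $z$, we distribute, commute $g$ and $\bar g$ past $p_k$, reduce $p_k^2$ as in Step 1, and apply the relation between $g$ and $\bar g$. The equation $U(x+(-z))=U(x)+(-U(z))$ takes $O(k)$ steps, one bounded group of steps per letter. Together with the abelian group axioms, these yield chains for (2) with $O(k^2)$ terms of size $O(k)$. So $u_k$ has polynomial complexity.

Since $h=\infty$, G2 holds for every $k$. Put $\xi_i=s_ip_k$, $\eta_i=p_kr_i$ and $q_i=\xi_i\eta_i$. By G2, $\eta_i\xi_i=p_k$, and $p_k,q_0,q_1$ are pairwise orthogonal idempotents with $q_0+q_1=p_{k+1}$. Also $\xi_i=q_i\xi_ip_k$ and $\eta_i=p_k\eta_iq_i$. It follows that
$$\omega_i=\xi_i+\eta_i+1-p_k-q_i$$
satisfies $\omega_i^2=1$ and $\omega_ip_k\omega_i=q_i$. It commutes with $g$, so
$$u_{k+1}=(1+gq_0)(1+gq_1)=(\omega_0u_k\omega_0^{-1})(\omega_1u_k\omega_1^{-1}).$$
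This proves (a).

*Step 4: the non-total case.* Let $M$ be the finite module of Step 1, so that $\mathcal G$ acts on $M^3$. Put
$$W=\{\phi:\mathcal H\to M^3\mid\phi(\alpha\beta)=\alpha\phi(\beta)\text{ for all }\alpha\in\mathcal G,\ \beta\in\mathcal H\}.$$
This is a closed subgroup of $(M^3)^{\mathcal H}$, so it is compact and metrisable. The group $\mathcal H$ acts on it continuously by $(\beta\phi)(\beta')=\phi(\beta'\beta)$.

Define $j:M^3\to W$ by $j(v)(\alpha)=\alpha v$ for $\alpha\in\mathcal G$, and $j(v)=0$ off $\mathcal G$. This map is $\mathcal G$-equivariant, and $j(v)(1)=v$. Let a matrix $\xi$ act on $W$ by $\phi\mapsto j(\xi\,\phi(1))$. In this way $E_{ij}$ acts as a matrix unit, and $\gamma\in\Sigma$ acts as the matrix whose only nonzero entry is $\gamma$ in position $(1,1)$. The relations $\iota(\varepsilon)E=\hat\varepsilon$ express the equivariance of $j$. So $W$ is an $R_0$-module, with $E_{11}W\cong M$.

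Let $R_0$ act coordinatewise on the compact group $W^{\mathbb N}$. Let $\sigma$ be the left shift and $\bar\sigma$ the right shift that inserts $0$. Both commute with $R_0$. Put
$$g=(\sigma-1)E_{11},\qquad\bar g=(\bar\sigma-1)E_{11},\qquad u=1+gp_0.$$
Then $g+\bar g+g\bar g=(\sigma\bar\sigma-1)E_{11}=0$. The map $g+\bar g+\bar gg=(\bar\sigma\sigma-1)E_{11}$ has finite image, because $M$ is finite. All other relations hold exactly.

Finally, $u$ is the identity on $(1-p_0)W^{\mathbb N}$ and the left shift on $p_0W^{\mathbb N}\cong\mathbb F_2^{\mathbb N}$. It is therefore surjective with a kernel of order $2$. This proves (b). ∎

### D. Proof of Theorem 9

The *state* at a point of a program is the tuple of values computed so far. It has a subprobability law. Both inductions below run over the nesting depth of $\mathtt{observe}$, and then along the order of evaluation.

*Step 1: continuity.* We show that if $\mu_l\to\mu$ in total variation, then the laws of all states of an admissible program converge in total variation. Only $\mathtt{observe}(d)(e)$ needs an argument.

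By induction, $J_l=[\![d]\!]_{\mu_l}$ converges to $J=[\![d]\!]_\mu$. Their conditionals satisfy
$$\int\|k_l(y)-k(y)\|\,J_T(dy)\le\|J_T-(J_l)_T\|+\|J_l-J\|\longrightarrow0.$$
Let $\nu$ be the law of the argument under $\mu$. By admissibility $\nu\ll J_T$, and the integrand is bounded, so $\int\|k_l-k\|\,d\nu\to0$. The distance between the state laws after the call is at most this integral plus their distance before the call.

*Step 2: step priors.* Let $\mu\ll\lambda^{\otimes n}$. Discard all but finitely many atoms of $\lambda$, approximate the density by a function that is constant on the rectangles of a finite partition, and renormalise. This exhibits $\mu$ as a total variation limit of priors
$$\sum w_{c_1\dots c_n}\,\lambda_{c_1}\otimes\dots\otimes\lambda_{c_n}.\tag{4}$$
Here the $c_i$ range over finitely many disjoint Borel *cells*. Each $\lambda_c$ is a probability measure on $c$ that is either a point mass or atomless. By Step 1, it suffices to prove agreement on a prior $\mu$ of the form (4).

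*Step 3: finite approximation.* Define $\mu_l$ by replacing each atomless $\lambda_c$ with the uniform distribution on $l$ points of $c$. We take $l$ larger than the number of real components in any state.

The *pattern* of a tuple records its Booleans, the cell of each real component, and which real components are equal. There are finitely many patterns of each type. Call a law *uniform for $\mu$* if, given the pattern, the equality classes receive independent values from their measures $\lambda_c$. Call it *uniform for $\mu_l$* if it is carried by the chosen points and is invariant under their permutations within each cell.

We claim that all state laws are uniform, and that their pattern weights under $\mu_l$ converge to those under $\mu$. Coins, tupling, projections and branching preserve this property. A draw from the prior does too. Its values in atomless cells collide with each other, or with values in the state, with probability $0$ under $\mu$ and $O(1/l)$ under $\mu_l$.

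Now consider $\mathtt{observe}(d)(e)$. By induction $[\![d]\!]_\mu$ is uniform, say with pattern weights $w$. On an argument $y$ whose pattern $\pi$ has marginal weight $w(\pi)>0$, a conditional is given by three steps:

1. Choose a joint pattern $\pi'$ extending $\pi$, with probability $w(\pi')/w(\pi)$.
2. Copy from $y$ the components that $\pi'$ identifies with components of $y$.
3. Draw the remaining equality classes independently from their cells.

Under $\mu_l$ the same description holds with weights $w_l$, except that the new values are drawn distinct from each other and from those in $y$. Both kernels preserve uniformity. A new value in an atomless cell collides with another value of the state with probability $0$ and $O(1/l)$ respectively.

By admissibility at $\mu$, every argument pattern of positive limiting weight has $w(\pi)>0$. For these patterns, $w_l(\pi')/w_l(\pi)\to w(\pi')/w(\pi)$. The remaining argument patterns have total weight tending to $0$. This proves the claim.

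The pattern of a Boolean is its value. Hence $[\![e]\!]_{\mu_l}\to[\![e]\!]_\mu$ for every admissible Boolean program $e$. Each $\mu_l$ is finitely supported, so the first assertion of the theorem follows.

For the second assertion, a disagreement on a tensor prior gives a disagreement on a finitely supported prior. By Step 1 we may take its weights to be rational. The language has no operations on reals, so we may relabel its support to lie in $\mathbb N^n$. Enumerate all such priors and evaluate both programs in exact rational arithmetic. ∎
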